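# Decompounding under measurement noise: the exact minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process with known intensity $\lambda$ and unknown jump size density $f$ is recorded at integer times with independent measurement errors. We determine the exact degree of ill-posedness of the problem of estimating $f$. At frequency $t$ the best procedure amplifies the sampling error by $e^{(\Gamma+o(1))|t|}$, where $\Gamma$ is finite whatever the error distribution. Consequently, densities analytic in a strip of half-width $a$ have the polynomial local minimax rate $n^{-a/(2a+2\Gamma)+o(1)}$. For densities of finite smoothness we obtain the exact minimax constant. For Gaussian errors with variance $\sigma^2$ we prove that $\Gamma=2\sigma\sqrt{2\lambda-R}$, where $R\in(0,\lambda)$ is a Rényi divergence rate between pure noise and the observed process. One estimator attains all these bounds without knowing the error distribution or the smoothness of $f$. For normal and other supersmooth jumps we also prove a central limit theorem centred at the true density, with rate $n^{-1/2+o(1)}$.

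## 1 Introduction

Consider a compound Poisson process $Y=(Y_t)_{t\ge0}$, whose intensity $\lambda>0$ is known and whose jumps have an unknown density $f$. The process is read at integer times by an imperfect instrument, which returns
$$X_j=Y_j+Z_j,\qquad j=0,1,\dots,n. \tag{1.1}$$
The errors $Z_j$ are i.i.d. and independent of $Y$. We ask how accurately $f$ can be recovered.

Without errors this is decompounding, see Buchmann and Grübel (2003) and van Es et al. (2007). Gugushvili (2007) added Gaussian noise in the form of a Brownian motion, and suggested viewing it as measurement error. His estimator can use frequencies only up to order $\sqrt{\log n}$. It therefore converges slowly, and its bias obstructs a central limit theorem centred at $f(x)$, even for stable $f$. He points to the invisibility of the jumps as a source of the difficulty. In that model logarithmic rates are unavoidable under finite smoothness (Neumann and Reiß 2009; Gugushvili 2012), and for analytic densities Gugushvili (2012) obtains a rate $\exp(-c\sqrt{\log n})$. These are the rates of Gaussian deconvolution (Fan 1991; Butucea and Tsybakov 2008).

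In (1.1), unlike in the Brownian model, the errors do not accumulate. This is the random change-point model of Chernoff and Zacks (1964) and Yao (1984), with a nonparametric jump distribution. For high frequency data, estimation of a Lévy measure under such errors was raised by Bücher and Vetter (2013) and taken up by Vetter (2014). The closest work at low frequency is Garnier (2024). He observes independent copies of (1.1) and removes the unknown error law by dividing the characteristic functions at two times. His method requires that the characteristic function of the errors has no zeros, and for Gaussian errors it again stops at frequencies of order $\sqrt{\log n}$. The same is true of the deconvolution estimators for hidden Markov chains in Lacour (2008).

We show that deconvolution does not describe the difficulty of (1.1), and we identify the quantity that does. The path of $Y$ has long stretches without jumps, on which the errors can be averaged out. These stretches are rare, and they cannot be recognised with certainty. The following constant measures the best possible use of them.

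Write $\xi_j=Y_j-Y_{j-1}$ and $D_j=X_j-X_{j-1}$, and let $F_\ell$ be the event that $Y$ has no jump in $(0,\ell]$. Put
$$h_\ell(u)=\mathrm E\,\big|\mathrm E[e^{iuZ_0}1_{F_\ell}\mid D_1,\dots,D_{\ell-1}]\big|^2,\qquad \Gamma=\inf_{\ell\ge1,\;u>0}\frac{-\log h_\ell(u)}{u}. \tag{1.2}$$
The function $h_\ell$ is even and continuous, and
$$h_\ell(u)\le \min\{e^{-\lambda\ell},\,e^{-\Gamma|u|}\}. \tag{1.3}$$
We write $\phi_v(t)=\int e^{ity}v(y)\,dy$ for a function $v$, and $\phi_Z$ for the characteristic function of the errors. Since $h_1(u)=e^{-2\lambda}|\phi_Z(u)|^2$ is positive near zero, we always have $0\le\Gamma<\infty$.

We now construct the estimator. Enumerate once and for all the triples $(\ell,u,w)$ in which $\ell\ge1$ is an integer, $u>0$ is rational, and $w:\mathbb R^{\ell-1}\to\mathbb C$ is a step function with $|w|\le1$, built from finitely many rational boxes and values in $\mathbb Q+i\mathbb Q$. Let $K=\lceil(\log n)^2\rceil$. A *pattern* $\nu$ consists of one of the first $K$ triples, subject to $\ell\le K$, and of integers $0\le r\le K$ and $1\le k\le K$. Given a pattern, set
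$$B_j=w(D_{j+1},\dots,D_{j+\ell-1})\,e^{iuX_j},\qquad \tilde X_j=\frac{X_j+\dots+X_{j+k-1}}k,$$
$$G_j^+(t)=e^{i(t-ru)\tilde X_{j+r\ell}}\prod_{s=0}^{r-1}B_{j+s\ell},\qquad G_j^-(t)=e^{-i(t-ru)\tilde X_{j-r\ell-k}}\prod_{s=1}^{r}\overline{B_{j-s\ell}},$$
$$U_j(t)=G_j^-(t)G_j^+(t),\qquad U_j'(t)=G_j^-(t)G_{j+1}^+(t).$$
The weight $w$ serves to favour blocks that appear to contain no jump.

Adding a constant $y$ to all observations multiplies $G_j^\pm(t)$ by $e^{\pm ity}$. Hence $G_j^+(t)e^{-itY_j}$ depends only on $\xi_{j+1},\xi_{j+2},\dots$ and $Z_j,Z_{j+1},\dots$. Similarly, $G_j^-(t)e^{itY_{j-1}}$ depends only on the $\xi$'s and $Z$'s with index at most $j-1$. Denote the means of these two variables by $a^+(t)$ and $a^-(t)$, and let $\psi=\lambda(\phi_f-1)$. By independence,
$$\mathrm E\,U_j(t)=a^-(t)e^{\psi(t)}a^+(t),\qquad \mathrm E\,U_j'(t)=e^{\psi(t)}\,\mathrm E\,U_j(t). \tag{1.4}$$

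Let $\hat U_\nu(t)$, $\hat U'_\nu(t)$ and $\hat V_\nu$ be the averages of $U_j(t)$, $U_j'(t)$ and $|U_j(t)|^2$ over $2K^2\le j\le n-2K^2$. The last of these does not depend on $t$. Put $\delta_\nu=K^5\big((\hat V_\nu/n)^{1/2}+1/n\big)$ and form the vectors $\mathbf u(t)=(\hat U_\nu(t)/\delta_\nu)_\nu$ and $\mathbf u'(t)=(\hat U'_\nu(t)/\delta_\nu)_\nu$. Define
$$Q(t)=\frac{\langle \mathbf u'(t),\mathbf u(t)\rangle}{\|\mathbf u(t)\|^2},\qquad \Delta(t)=\frac{4e^{2\lambda}}{\|\mathbf u(t)\|},\qquad \hat T=K\wedge\inf\{t\ge0:\Delta(t)\ge1\}.$$
Thus $Q$ is the least squares estimator of $e^\psi$ suggested by (1.4).

On $[0,\hat T)$ let $\operatorname{Log}Q$ be the distinguished logarithm, that is, the continuous branch which starts from the principal value at zero. Let $\hat\phi(t)$ be the point nearest to the origin in the closed disc with centre $1+\lambda^{-1}\operatorname{Log}Q(t)$ and radius $\Delta(t)/\lambda$. Put $\hat\phi(t)=0$ if $t\ge\hat T$, if the logarithm is undefined, or if that point has modulus greater than one. The estimator is
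$$\hat f_n(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-itx}\hat\phi(t)\,dt. \tag{1.5}$$
It uses only the data and $\lambda$, and $|\hat f_n|\le K$.

Several ingredients are borrowed. Patterns with $r=0$ amount to pre-averaging (Jacod et al. 2009). The comparison of two lags in (1.4) extends the device of Garnier (2024). The cut-off is in the spirit of Duval and Kappus (2019), and the shrinkage step is soft thresholding (Donoho 1995). To our knowledge the constant (1.2), the products of weighted blocks and the matching lower bound are new.

The results are local around a density $f_0$, and from now on $\Gamma$ denotes the value of (1.2) under $f_0$. We write $\|v\|_*=\int(1+|y|^{1/2})|v(y)|\,dy$. A density with integrable Fourier transform is identified with its continuous version. The upper bounds need only the first of the following conditions.

**Condition 1.1.** We have $\|f_0\|_*<\infty$ and $\mathrm E|Z_0|^{1/2}<\infty$.

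**Condition 1.2.** The function $\phi_{f_0}$ is Lipschitz, and $|\phi_{f_0}(t)|+|\phi'_{f_0}(t)|\le C e^{-a_0|t|}$ almost everywhere, for some $a_0,C>0$.

**Condition 1.3.** All moments of $Z_0$ are finite.

Condition 1.2 holds for normal densities and their finite mixtures, and for symmetric stable densities of index at least one. The errors need not be centred or symmetric or have a density, and $\phi_Z$ may have zeros.

Section 2 gives the risk bounds and the central limit theorem. Section 3 evaluates $\Gamma$ for Gaussian errors. The proofs are in Section 4.

## 2 Main result

We begin with an error bound for the estimator.

**Theorem 2.1.** *Assume Condition 1.1 and let $\beta>\Gamma$. There exist $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$, $\|f-f_0\|_*\le\varepsilon$ and $\phi_f$ is integrable, then with probability at least $1-n^{-2}$ under $f$,*
$$\sup_x|\hat f_n(x)-f(x)|\le\frac1\pi\int_0^\infty\min\Big\{|\phi_f(t)|,\ \frac{(\log n)^{14}}{\sqrt n}e^{\beta t}\Big\}\,dt .$$

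Our main theorem shows that no estimator can replace $\Gamma$ by a smaller number. Fix $x\in\mathbb R$ and an envelope $\omega$. Let $\mathcal F_\varepsilon$ be the set of densities $f$ such that $\|f-f_0\|_*\le\varepsilon$ and $|\phi_f(t)|\le\omega(t)$ for $t\ge1$. The local minimax risk is
$$\mathcal R_n(\varepsilon)=\inf_{\tilde f_n}\sup_{f\in\mathcal F_\varepsilon}\big(\mathrm E_f|\tilde f_n(x)-f(x)|^2\big)^{1/2}.$$
The infimum is over all estimators based on (1.1), including those that know $f_0$, $\omega$ and the error distribution. In the next statement, $o(1)$ denotes a term $\eta_n(\varepsilon)$ with $\lim_{\varepsilon\downarrow0}\limsup_n|\eta_n(\varepsilon)|=0$.

**Theorem 2.2.** *Assume Conditions 1.1–1.3, and suppose that $|\phi_{f_0}(t)|\le\omega(t)$ for $t\ge1$. Let $a,L>0$.*

*(i) If $\omega(t)=Le^{-at}$, then*
$$\mathcal R_n(\varepsilon)=n^{-\frac{a}{2(a+\Gamma)}+o(1)}.$$

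*(ii) If $\omega(t)=Le^{-at^\alpha}$ with $\alpha>1$, then*
$$\mathcal R_n(\varepsilon)=\frac1{\sqrt n}\exp\Big\{(\Gamma+o(1))\Big(\frac{\log n}{2a}\Big)^{1/\alpha}\Big\}.$$

*(iii) If $\omega(t)=Lt^{-\gamma}$ with $\gamma>1$, then*
$$\mathcal R_n(\varepsilon)=\frac{L}{\pi(\gamma-1)}\Big(\frac{2\Gamma+o(1)}{\log n}\Big)^{\gamma-1}.$$

*In each case the same relation holds for the maximal risk of $\hat f_n(x)$ over $\mathcal F_\varepsilon$.*

**Remark 2.1.** The rate in (i) is polynomial even if $\phi_Z$ has compact support, although ordinary deconvolution is then not identifiable. At the other extreme, (1.3) with $\ell=1$ gives $|\phi_Z(u)|\le e^{\lambda-\Gamma|u|/2}$. Hence $\Gamma=0$ unless the errors have an analytic density.

For supersmooth densities the bias can be made negligible at almost no cost. Let $1/\alpha<b<b'<1$ and $T=(\log n)^b$. Take a single pattern $\nu$ with $r=0$ and $k=\lceil(\log n)^{b'}\rceil$, and set
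$$\check f_n(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\Big(1+\frac1\lambda\operatorname{Log}\frac{\hat U_\nu'(t)}{\hat U_\nu(t)}\Big)dt,$$
with value zero if the logarithm is undefined.

**Theorem 2.3.** *Let Condition 1.1 hold with $f_0=f$. Suppose that $f(x)>0$ and $\phi_f(t)=O(e^{-a|t|^\alpha})$ for some $a>0$ and $\alpha>1$. Then there are numbers $s_n=n^{-1/2+o(1)}$ such that*
$$\frac{\check f_n(x)-f(x)}{s_n}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

**Remark 2.2.** This covers the symmetric stable densities of index $1<\alpha\le2$, for which Gugushvili (2007) could not centre at $f(x)$ in the Brownian model. To get a confidence interval, cut the record into a fixed number (at least two) of disjoint stretches of equal length. The resulting estimates are i.i.d., so Student's interval has asymptotically exact coverage.

**Remark 2.3.** The search over patterns in (1.5) is an asymptotic device, and we make no claim about its performance in small samples. We do not treat unknown $\lambda$. The lower bounds are proved only around centres that satisfy Condition 1.2, although the other members of $\mathcal F_\varepsilon$ need not satisfy it.

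## 3 Gaussian example

Let $Z_j\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Write $p_\ell$ for the density of $(D_1,\dots,D_{\ell-1})$ under $f_0$, and $p_\ell^0$ for its density when $Y\equiv0$. Their Rényi divergence of order two is
$$R_\ell=\log\int (p_\ell^0)^2/p_\ell,\qquad R_1=0.$$

**Theorem 3.1.** *The limit $R=\lim_\ell R_\ell/\ell$ exists, equals $\sup_\ell R_\ell/\ell$, and*
$$\Gamma=2\sigma\sqrt{2\lambda-R}.$$
*Under Condition 1.2 we have $0<R<\lambda$, so that $2\sigma\sqrt\lambda<\Gamma<2\sigma\sqrt{2\lambda}$.*

For instance, take $f_0$ standard Cauchy and $\lambda=\sigma=a=L=1$. The minimax exponent in Theorem 2.2(i) then lies strictly between $1/(2+4\sqrt2)\approx0.131$ and $1/6$.

**Remark 3.1.** The upper end point corresponds to plain pre-averaging. If $r=0$, then $|U_j|=1$ and $|\mathrm E\,U_j(t)|=\exp\{-\sigma^2t^2/k-(2\lambda+o(1))k\}$ as $t,k\to\infty$. The best $k$ gives the exponent $2\sigma\sqrt{2\lambda}$. The weights $w$ therefore improve the signal-to-noise ratio by a factor exponential in $t$.

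**Remark 3.2.** The lower end point corresponds to known jump times. In that case one may take $B_j$ to be $\exp\{iu(X_j+\dots+X_{j+\ell-1})/\ell-\sigma^2u^2/(2\ell)\}$ times the indicator that the block contains no jump. The proof of Theorem 2.1 then works for every $\beta>2\sigma\sqrt\lambda$. So for analytic densities, not seeing when the jumps occur costs a power of $n$.

## 4 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $t$ or $T$. We write $V_\nu=\mathrm E|U_j|^2$. The weights of distinct blocks are independent, so
$$V_\nu=\mathrm E|U'_j|^2=(\mathrm E|B_0|^2)^{2r}.$$

**Lemma 4.1.** *Assume Condition 1.1. For large $n$, uniformly in $\|f-f_0\|_*\le1$, the following holds with probability at least $1-n^{-2}$. For all patterns $\nu$ and all $t\in[0,K]$,*
$$|\hat U_\nu(t)-\mathrm E\,U_j(t)|+|\hat U'_\nu(t)-\mathrm E\,U'_j(t)|\le CK^{-2}\delta_\nu,\qquad \delta_\nu\le CK^{13/2}\big(\sqrt{V_\nu/n}+1/n\big).$$

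*Proof.* The variables $U_j$ and $U_j'$ are bounded by one. They depend only on the errors and the increments of $Y$ in the window $[j-2K^2,j+2K^2]$. Each residue class of $j$ modulo $5K^2$ therefore supplies at least $cn/K^2$ i.i.d. terms. Apply Bernstein's inequality in each class. For fixed $\nu$ and $t$, outside an event of probability $CK^2e^{-K}$,
$$|\hat U_\nu-\mathrm E\,U_j|+|\hat U_\nu'-\mathrm E\,U_j'|+|\hat V_\nu-V_\nu|\le C\big(\sqrt{K^3V_\nu/n}+K^3/n\big). \tag{4.1}$$
Take a union bound over the at most $2K^3$ patterns and a grid of mesh $n^{-10}$ in $[0,K]$.

Let $\Sigma=\sum_{j\le n}|D_j|^{1/2}$. Then $|U_j(t)-U_j(t')|\le2|t-t'|^{1/2}\Sigma$, and likewise for $U_j'$. Since $\mathrm E\,\Sigma\le Cn$ and $\mathrm P(\Sigma>n^4)\le Cn^{-3}$, inequality (4.1) extends to all $t\in[0,K]$ with the required probability. It implies $V_\nu\le2\hat V_\nu+CK^3/n$ and $\hat V_\nu\le2V_\nu+CK^3/n$, and both assertions follow. ∎

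*Proof of Theorem 2.1.* We work on the event of Lemma 4.1. There are at most $2K^3$ patterns, so (1.4) gives $\|\mathbf u'-e^\psi\mathbf u\|\le CK^{-1/2}\le2$ for large $n$. As $|e^\psi|\ge e^{-2\lambda}$, for $t<\hat T$ we have
$$|Q(t)e^{-\psi(t)}-1|\le\Delta(t)/2\le1/2.$$
Thus the distinguished logarithm exists. By continuity it equals $\psi+\log(Qe^{-\psi})$, with the principal branch of $\log$, and so $|\operatorname{Log}Q-\psi|\le\Delta$.

It follows that the disc defining $\hat\phi(t)$ contains $\phi_f(t)$, and in particular $|\hat\phi(t)|\le1$. Projection onto this disc is a contraction which fixes $\phi_f(t)$ and sends $0$ to $\hat\phi(t)$. Therefore
$$|\hat\phi(t)-\phi_f(t)|\le|\phi_f(t)|\quad(t\ge0),\qquad |\hat\phi(t)-\phi_f(t)|\le2\Delta(t)/\lambda\quad(t<\hat T). \tag{4.2}$$

It remains to bound $\Delta(t)$, which we do by exhibiting one good pattern. For a triple $(\ell,u,w)$ put
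$$A^+(b)=\mathrm E[B_0e^{ibY_\ell}],\qquad A^-(b)=\mathrm E[\overline{B_1}e^{i(u+b)Y_\ell}].$$
Removing the first block from $G_j^+(t)$ leaves a variable of the same form, with $r-1$ blocks and frequency $t-u$. The same is true of $G_j^-(t)$. Repeating the independence argument behind (1.4) block by block, we obtain
$$|a^\pm(t)|\ge e^{-2\lambda k}\Big|\phi_Z\Big(\frac{t-ru}k\Big)\Big|^k\prod_{s=1}^r|A^\pm(t-su)|. \tag{4.3}$$
The factor in front of the product bounds from below the contribution of the average $\tilde X$.

Choose $\ell$ and a rational $u$ such that $h:=h_\ell(u)>e^{-\beta u}$ under $f_0$. Choose $\eta\in(0,1)$ with $(1-\eta)^2h/(1+\eta)\ge e^{-\beta u}$. On $F_\ell^c$ the law of $Y_\ell$ is absolutely continuous. By the Riemann–Lebesgue lemma, under $f_0$,
$$\lim_{b\to\infty}|A^\pm(b)|=\big|\mathrm E[w(D_1,\dots,D_{\ell-1})e^{iuZ_0}1_{F_\ell}]\big|.$$
If $w$ were the complex conjugate of the conditional expectation in (1.2), both this limit and $\mathrm E|B_0|^2$ would equal $h$. That function can be approximated in $L^2$ by our step functions.

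Moreover, if $\|f-f_0\|_*\le\varepsilon$, the two processes can be coupled so that they agree on $[0,\ell]$ outside an event of probability $\lambda\ell\varepsilon$. Passing from $f_0$ to $f$ thus changes $A^\pm(b)$ and $\mathrm E|B_0|^2$ by at most $2\lambda\ell\varepsilon$, uniformly in $b$. Hence we can fix $w$, $b_0>0$ and $\varepsilon$ such that, for all these $f$,
$$|A^\pm(b)|\ge(1-\eta)h\quad(b\ge b_0),\qquad \mathrm E|B_0|^2\le(1+\eta)h.$$

Fix $k$ so large that $|\phi_Z|\ge1/2$ on $[0,(b_0+u)/k]$. Write $y(t)=n^{-1/2}e^{\beta t}$ and consider the interval $I=\{t\ge0:(\log n)^{14}y(t)\le1\}$. For $t\in I$ take $r=\lfloor(t-b_0)_+/u\rfloor$. For large $n$ we have $I\subset[0,K)$, and these choices form a pattern $\nu$. By (1.4) and (4.3),
$$|\mathrm E\,U_j(t)|\ge c((1-\eta)h)^{2r},\qquad V_\nu\le((1+\eta)h)^{2r}.$$
Since $ru\le t$, the choice of $\eta$ gives
$$\frac{\sqrt{V_\nu/n}+1/n}{|\mathrm E\,U_j(t)|}\le C\big(y(t)+y(t)^2\big)\le Cy(t).$$

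Lemma 4.1 now yields $\|\mathbf u(t)\|\ge cK^{-13/2}y(t)^{-1}-1$. Therefore $\Delta(t)\le C(\log n)^{13}y(t)$ on $I$. For large $n$ this implies $I\subset[0,\hat T)$, and $2\Delta(t)/\lambda\le(\log n)^{14}y(t)$ on $I$. Outside $I$ the minimum in the theorem equals $|\phi_f(t)|$. Integrating (4.2) finishes the proof. ∎

The lower bounds rest on four lemmas, in which Conditions 1.1–1.3 are assumed. We use the density
$$\kappa(y)=\frac{2(y-\sin y)}{\pi y^3},\qquad \phi_\kappa(t)=(1-|t|)_+^2.$$
It lies between two positive multiples of $(1+y^2)^{-1}$. For a Schwartz function $g$ and an integer $p\ge2$, put $M_p(g)=\int|g(y)|^2(1+y^2)^p\,dy$.

**Lemma 4.2.** *Let $W$ have the law of $Z_1-Z_0$, let $\Theta$ be a complex random variable with $|\Theta|\le1$, and let $\mathcal G$ be a $\sigma$-field. Put $\mu(dz)=\mathrm E[\Theta;W\in dz\mid\mathcal G]$ and $\mu_0(dz)=\mathrm P(W\in dz\mid\mathcal G)$, and let $\phi_\mu$ be the Fourier transform of $\mu$. For a Schwartz function $g$,*
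$$\mathrm E\int\frac{|g*\mu|^2}{\kappa*\mu_0}\le C_pM_p(g)^{1/p}\Big(\int|\phi_g(b)|^2\,\mathrm E|\phi_\mu(b)|^2db\Big)^{1-1/p}. \tag{4.4}$$
*If $q$ is integrable, $\phi_q$ is Lipschitz and $|\phi_q(b)|+|\phi_q'(b)|\le Ce^{-a_0|b|}$, then*
$$\mathrm E\int\frac{|q*\mu|^2}{\kappa*\mu_0}\le C_{p,q}\Big(\int e^{-2a_0|b|}\,\mathrm E|\phi_\mu(b)|^2db\Big)^{1-1/p}. \tag{4.5}$$
*The constants do not depend on $\Theta$ or $\mathcal G$.*

*Proof.* Let $\Lambda=\mathrm E[1+W^2\mid\mathcal G]$. Jensen's inequality gives $1/(\kappa*\mu_0)(z)\le C\Lambda(1+z^2)$. By Hölder's inequality,
$$\mathrm E\,\Lambda\!\int|g*\mu|^2(1+z^2)\,dz\le\Big(\mathrm E\!\int|g*\mu|^2dz\Big)^{1-1/p}\Big(\mathrm E\,\Lambda^p\!\int|g*\mu|^2(1+z^2)^pdz\Big)^{1/p}.$$
We have $|g*\mu(z)|^2\le\mathrm E[|g(z-W)|^2\mid\mathcal G]$, and $W$ has all moments. So the last factor is at most $C_pM_p(g)^{1/p}$, and Plancherel's identity gives (4.4).

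For (4.5), take the Schwartz function $g$ with $\phi_g(b)=1/\cosh(a_0b)$. Then $|\phi_q|+|\phi_q'|+|\phi_g'|\le C\phi_g$, so that
$$|\phi_q\phi_\mu|+|(\phi_q\phi_\mu)'|\le C\big(|\phi_g\phi_\mu|+|(\phi_g\phi_\mu)'|\big).$$
By Plancherel's identity, $\int|q*\mu|^2(1+z^2)\,dz\le C\int|g*\mu|^2(1+z^2)\,dz$. Now apply the preceding estimates. ∎

For $0<\tau<1$, the *base process* is the compound Poisson process with Lévy density and intensity
$$\rho_*=\lambda\big((1-\tau)f_0+\tau\kappa/3\big),\qquad \lambda_*=\lambda(1-2\tau/3).$$
We write $\mathrm E_*$, $h^*_\ell$ and $\Gamma_*$ for the quantities that belong to it.

**Lemma 4.3.** *We have $\liminf_{\tau\downarrow0}\Gamma_*\ge\Gamma$.*

*Proof.* Fix $\ell$ and $u$. Let $\Pi$ and $\Pi_*$ be the conditional expectations in (1.2) under $f_0$ and under the base process. We regard both as functions of $D_1,\dots,D_{\ell-1}$ bounded by one.

Let $N$ be the number of jumps in $(0,\ell]$, and let $\Phi\ge0$ be a functional of the errors and of the path on $[0,\ell]$. Comparing the densities of the jump configurations gives
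$$\mathrm E_*\Phi\ge\mathrm E[\Phi(1-\tau)^N],\qquad \mathrm E_*[\Phi1_{F_\ell}]=e^{(\lambda-\lambda_*)\ell}\,\mathrm E[\Phi1_{F_\ell}].$$
By these relations and the Cauchy–Schwarz inequality,
$$h_\ell^*=\mathrm E_*[\overline{\Pi_*}e^{iuZ_0}1_{F_\ell}]=e^{(\lambda-\lambda_*)\ell}\,\mathrm E[\overline{\Pi_*}\Pi]\le e^{\tau\lambda\ell}(h^*_\ell)^{1/2}\big(\mathrm E[|\Pi|^2(1-\tau)^{-N}]\big)^{1/2}.$$
For $0<\eta<1/2$, Hölder's inequality and $|\Pi|\le1$ therefore give
$$h_\ell^*\le h_\ell^{1-\eta}\exp\big\{2\tau\lambda\ell+\eta\lambda\ell\big((1-\tau)^{-1/\eta}-1\big)\big\}.$$
If $\tau$ is small, depending only on $\eta$, the exponential is at most $e^{\eta\lambda\ell}$. By (1.3) we then have $h_\ell^*(u)\le h_\ell(u)^{1-2\eta}$ for all $\ell$ and $u$. Hence $\Gamma_*\ge(1-2\eta)\Gamma$. ∎

The next lemma is the central step. It shows that paths with jumps reveal, on the exponential scale, no more about high frequencies than the jump-free stretches in (1.2). For $m\ge0$ define
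$$H_m(t)=\mathrm E_*\big|\mathrm E_*[e^{itZ_0}\mid D_1,\dots,D_m,Z_m]\big|^2 .$$

**Lemma 4.4.** *For every $0\le\beta<\Gamma_*$ there are $C,c>0$ such that*
$$H_m(t)\le C(e^{-\beta|t|}+e^{-cm})\qquad\text{for all }m\ge0,\ t\in\mathbb R. \tag{4.6}$$
*The same holds when $\rho_*$ is replaced by $\rho_*(-\,\cdot)$.*

*Proof.* The law of $\xi_1$ is $e^{-\lambda_*}\delta_0+q(y)\,dy$, where $\phi_q=e^{-\lambda_*}(e^{\phi_{\rho_*}}-1)$. This $q$ satisfies the assumptions of (4.5), and $q\ge e^{-\lambda_*}\rho_*\ge c\kappa$.

For $1\le k\le m$, let $E_k$ be the event that the first jump falls in $(k-1,k]$. Apply Lemma 4.2 with
$$\mathcal G=\sigma(Z_m,\ D_j:j\le m,\ j\ne k),\qquad W=Z_k-Z_{k-1},\qquad\Theta=e^{itZ_0}1_{F_{k-1}},$$
where $F_0$ is the sure event. We have $D_k=\xi_k+W$, and $\xi_k$ is independent of $(\mathcal G,W,\Theta)$. So for a bounded, $\mathcal G$-measurable random function $\Phi$,
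$$\mathrm E_*[\Phi(D_k)e^{itZ_0}1_{E_k}]=\mathrm E_*\!\int\Phi\,(q*\mu),\qquad \mathrm E_*|\Phi(D_k)|^2\ge c\,\mathrm E_*\!\int|\Phi|^2(\kappa*\mu_0).$$
By the Cauchy–Schwarz inequality and duality in $L^2$,
$$\mathrm E_*\big|\mathrm E_*[e^{itZ_0}1_{E_k}\mid D_1,\dots,D_m,Z_m]\big|^2\le C\,\mathrm E_*\!\int\frac{|q*\mu|^2}{\kappa*\mu_0}.$$

The variables on the two sides of the $k$th increment are independent, so
$$\phi_\mu(b)=\mathrm E_*[e^{itZ_0-ibZ_{k-1}}1_{F_{k-1}}\mid D_1,\dots,D_{k-1}]\;\mathrm E_*[e^{ibZ_k}\mid D_{k+1},\dots,D_m,Z_m].$$
On $F_{k-1}$ we have $Z_{k-1}=Z_0+D_1+\dots+D_{k-1}$. Hence
$$\mathrm E_*|\phi_\mu(b)|^2=e^{2\lambda_*}h_k^*(t-b)H_{m-k}(b).$$
The events $E_1,\dots,E_m,F_m$ form a partition. Minkowski's inequality and (4.5) thus give the renewal inequality
$$H_m(t)^{1/2}\le e^{-\lambda_*m/2}+C_p\sum_{k=1}^m\Big(\int e^{-2a_0|b|}h_k^*(t-b)H_{m-k}(b)\,db\Big)^{(1-1/p)/2}. \tag{4.7}$$

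Bound (4.6) is trivial for $\beta=0$. Suppose it holds with exponent $\beta_0\ge0$, and let $0<\beta<\beta_1<\min(\beta_0+2a_0,\Gamma_*)$. Taking a weighted geometric mean of the two bounds in (1.3) gives $h^*_k(u)\le e^{-2\eta k-\beta_1|u|}$ for some $\eta>0$. We may assume that $c\le\eta$ in (4.6). The integral in (4.7) is then at most
$$Ce^{-\eta k}\big(e^{-\beta_1|t|}+e^{-cm}\big).$$
Choose $p$ with $\beta_1(1-1/p)\ge\beta$ and sum over $k$. This gives (4.6) with exponent $\beta$ and new constants. Finitely many such steps reach any $\beta<\Gamma_*$.

Finally, reversing time turns the base model into the one with Lévy density $\rho_*(-\,\cdot)$ and the same error law. This leaves $h_\ell^*$ unchanged, because on $F_\ell$ the difference $Z_{\ell-1}-Z_0$ is a function of $D_1,\dots,D_{\ell-1}$. The same proof therefore applies. ∎

**Lemma 4.5.** *Let $\beta<\Gamma$ be real. For every sufficiently small $\tau>0$ there exist $C$ and $p$ with the following property. Let $T\ge1$, and let $g$ be a real Schwartz function with $|g|\le\tau\kappa/3$ and $\phi_g=0$ on $[-T,T]$. Let $\mathrm P_\theta$ be the law of the data under*
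$$f_\theta=(1-\tau)f_0+\tau\kappa+\theta g,\qquad|\theta|\le1.$$
*Then the total variation distance satisfies*
$$\mathrm{TV}(\mathrm P_1,\mathrm P_{-1})^2\le C\,T\,M_p(g)\big(ne^{-2\beta T}+Te^{-\beta T}\big).$$

*Proof.* The data are equivalent to $(Z_0,D)$, where $D=(D_1,\dots,D_n)$. Since $\int g=0$, the law of $\xi_1$ under $f_\theta$ is its law at $\theta=0$ convolved with $\sum_{s\ge0}(\theta\lambda g)^{*s}/s!$. This is differentiable in $\theta$ in total variation norm. So for measurable $\Phi$ with $|\Phi|\le1$,
$$\frac d{d\theta}\mathrm E_\theta\Phi(Z_0,D)=\sum_{j=1}^n\lambda\int g(y)\,\mathrm E_\theta\Phi(Z_0,D+y\mathbf e_j)\,dy, \tag{4.8}$$
where $\mathbf e_j$ is the $j$th unit vector. We shall write the $j$th term as $\mathrm E_\theta[\Phi S_j]$, for a small variable $S_j$ that depends only on a window around $j$.

Decompose $Y$ into three independent compound Poisson processes. The first is the base process. The second has Lévy density $\lambda_1\kappa$, where $\lambda_1=\lambda\tau/3$, and we denote its increments by $\zeta_j$. The third has Lévy density $\lambda_1\kappa+\theta\lambda g\ge0$. Let $D_j^*$ be the $j$th increment of the base process plus $Z_j-Z_{j-1}$, and extend all sequences beyond $n$.

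For an integer $m\ge1$, to be chosen below, put $m_j=\min(m,j-1)$ and
$$\mathcal G_j=\sigma\big(Z_{j-1-m_j},D^*_{j-m_j},\dots,D^*_{j-1};\ D^*_{j+1},\dots,D^*_{j+m},Z_{j+m}\big).$$
Let $W=Z_j-Z_{j-1}$, and let $\mu_0$ be its conditional law given $\mathcal G_j$. The data are a function of the generators of $\mathcal G_j$, of $W+\zeta_j$, and of further variables that are jointly independent of $(\mathcal G_j,W)$ and of the second process on $(j-1,j]$. Adding $y\mathbf e_j$ to $D$ amounts to adding $y$ to $W+\zeta_j$.

Let $J_j$ be the event that the second process jumps exactly once in $(j-1,j]$, and set
$$S_j=1_{J_j}\,\frac{\lambda\,(g*\mu_0)(W+\zeta_j)}{\lambda_1(\kappa*\mu_0)(W+\zeta_j)}.$$
Given $\mathcal G_j$, the variable $W+\zeta_j$ has the subdensity $\lambda_1e^{-\lambda_1}\kappa*\mu_0$ on $J_j$. Since $\phi_\kappa\phi_g=0$, the convolution of $g$ with the law of $\zeta_j$ is $e^{-\lambda_1}g$. Thus both $\mathrm E_\theta[\Phi S_j]$ and the $j$th term of (4.8) are obtained by integrating the argument $W+\zeta_j$ of $\Phi$ against $\lambda e^{-\lambda_1}g*\mu_0$, and they coincide. In the same way,
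$$\mathrm E\,S_j=0,\qquad \mathrm E\,S_j^2\le C\,\mathrm E\int\frac{(g*\mu_0)^2}{\kappa*\mu_0}.$$

By independence of the two halves of the window, $\mathrm E|\phi_{\mu_0}(b)|^2=H^-_{m_j}(b)H_m(b)$, where $H^-$ belongs to the reflected base process.

Suppose first that $\beta>0$. By Lemma 4.3, for small $\tau$ we can choose $\beta_1\in(\beta,\Gamma_*)$, and then $p$ with $\beta_1(1-1/p)\ge\beta$. Take $m=\lceil CT\rceil$ with $C$ large. By Lemma 4.4, both $H_m(b)$ and $H_m^-(b)$ are at most $Ce^{-\beta_1T}$ for $|b|\ge T$. Now (4.4) with $\Theta=1$ gives
$$\mathrm E\,S_j^2\le CM_p(g)e^{-2\beta T}\quad(j>m),\qquad \mathrm E\,S_j^2\le CM_p(g)e^{-\beta T}\quad(j\le m).$$
If $\beta\le0$, these bounds follow from $H,H^-\le1$, with $m=\lceil T\rceil$ and $p=2$.

The variables $S_j$ and $S_{j'}$ are independent when $|j-j'|>2m+1$. The square of (4.8) is therefore at most
$$\mathrm E\Big(\sum_{j=1}^nS_j\Big)^2\le(4m+3)\sum_{j=1}^n\mathrm E\,S_j^2.$$
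Integrating (4.8) over $\theta\in[-1,1]$ proves the lemma. ∎

*Proof of Theorem 2.2.* The densities in $\mathcal F_\varepsilon$ are uniformly bounded. The exceptional event of Theorem 2.1 thus contributes $O(K/n)$ to the risk of $\hat f_n$, which is negligible in all three cases.

For the lower bounds we use the densities $f_{\pm1}$ of Lemma 4.5. They satisfy $\|f_{\pm1}-f_0\|_*\le C\tau\le\varepsilon$ for small $\tau$. For every number $z$ we have $(z-f_1(x))^2+(z-f_{-1}(x))^2\ge2g(x)^2$. So whenever $f_{\pm1}\in\mathcal F_\varepsilon$,
$$\mathcal R_n(\varepsilon)^2\ge g(x)^2\big(1-\mathrm{TV}(\mathrm P_1,\mathrm P_{-1})\big). \tag{4.9}$$

*Cases (i) and (ii).* Let $\omega(t)=Le^{-at^\alpha}$ with $\alpha\ge1$. For $\beta>-a$, let $T_\beta$ be the positive solution of $aT^\alpha+\beta T=\frac12\log n$. Then $\omega(T_\beta)=Ln^{-1/2}e^{\beta T_\beta}$, and
$$T_\beta=\frac{\log n}{2(a+\beta)}\quad(\alpha=1),\qquad T_\beta\sim\Big(\frac{\log n}{2a}\Big)^{1/\alpha}\quad(\alpha>1). \tag{4.10}$$
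For $\beta>\Gamma$ and small $\varepsilon$, split the integral in Theorem 2.1 at $T_\beta$. This bounds the maximal risk of $\hat f_n(x)$ by $C(\log n)^{14}\omega(T_\beta)$.

Conversely, let $-a<\beta'<\beta<\Gamma$ and $T=T_{\beta'}-1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and define $g$ by
$$\phi_g(t)=\tau\,\omega(T+1)\,e^{itx}\chi(|t|-T).$$
Then $g$ is real and $g(x)=c\,\omega(T+1)$. For every $p$ we have $|g(y)|\le C_p\,\omega(T+1)(1+y^2)^{-p}$, uniformly in $T$. Hence $|g|\le\tau\kappa/3$ for large $n$. Also $|\phi_{f_{\pm1}}|\le(1-\tau)\omega+|\phi_g|\le\omega$ on $[1,\infty)$, so $f_{\pm1}\in\mathcal F_\varepsilon$. By Lemma 4.5,
$$\mathrm{TV}(\mathrm P_1,\mathrm P_{-1})^2\le CT\big(e^{-2(\beta-\beta')T}+T\omega(T+1)^2e^{-\beta T}\big)\to0 .$$
So (4.9) gives $\mathcal R_n(\varepsilon)\ge c\,\omega(T_{\beta'})$ for large $n$. Insert (4.10), and let $\beta\downarrow\Gamma$ in the upper bound and $\beta'\uparrow\Gamma$ in the lower bound. This proves (i) and (ii).

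*Case (iii).* For $\beta'>\beta>\Gamma$, split the integral in Theorem 2.1 at $T=\log n/(2\beta')$. The first part is $O(n^{-c})$, and the second is at most $LT^{1-\gamma}/(\pi(\gamma-1))$. Letting $\beta'\downarrow\Gamma$ gives the upper bound. If $\Gamma=0$, nothing more is needed.

Otherwise let $0<\beta'<\beta<\Gamma$ and $T=\log n/(2\beta')$. Given $\eta\in(0,1/2)$, choose $\chi\in C_c^\infty(1,\infty)$ with $0\le\chi(v)\le(1-\eta)v^{-\gamma}$ and $\int\chi\ge(1-2\eta)/(\gamma-1)$. Define $g$ by
$$\phi_g(t)=LT^{-\gamma}e^{itx}\chi(|t|/T).$$
Then $|g(y)|\le C_pT^{1-\gamma}(1+y^2)^{-p}$ for every $p$, so $|g|\le\tau\kappa/3$ for large $n$. By Condition 1.2 we also have $|\phi_{f_0}|\le\eta\omega$ on $[T,\infty)$ for large $n$, and so $f_{\pm1}\in\mathcal F_\varepsilon$.

Since $ne^{-2\beta T}=n^{1-\beta/\beta'}$, Lemma 4.5 shows that the total variation distance tends to zero. Finally,
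$$g(x)\ge(1-2\eta)\frac{LT^{1-\gamma}}{\pi(\gamma-1)}.$$
Apply (4.9), and let $\eta\downarrow0$ and $\beta'\uparrow\Gamma$. ∎

*Proof of Theorem 2.3.* Since $T/k\to0$, for $|t|\le T$ and large $n$ we have
$$|\mathrm E\,U_j(t)|\ge e^{-4\lambda k}|\phi_Z(t/k)|^{2k}\ge e^{-Ck}=n^{-o(1)},$$
and likewise for $U_j'$. Lemma 4.1 bounds the errors of $\hat U_\nu$ and $\hat U_\nu'$ by $CK^3n^{-1/2}$, with negative $t$ covered by conjugation. Also $\int_{|t|>T}|\phi_f|=o(1/n)$, because $b\alpha>1$. Expanding the logarithm gives
$$\check f_n(x)-f(x)=\bar L_n+O_{\mathrm P}(n^{-1+o(1)}),$$
where $\bar L_n$ is the average over $2K^2\le j\le n-2K^2$ of
$$L_j=\frac1{2\pi\lambda}\int_{-T}^Te^{-itx}\Big(\frac{U_j'(t)}{\mathrm E\,U_j'(t)}-\frac{U_j(t)}{\mathrm E\,U_j(t)}\Big)dt.$$
The $L_j$ are real, centred, $(2k+1)$-dependent and bounded by $n^{o(1)}$. Thus $s_n^2:=\operatorname{Var}\bar L_n\le n^{-1+o(1)}$.

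For a lower bound on $s_n$, let $c_0=\int\cos(y-x)f(y)\,dy<1$ and $g(y)=f(y)(\cos(y-x)-c_0)$. Let $S$ be the sum of $\cos(y-x)-c_0$ over the sizes $y$ of all jumps in $(0,n]$. Then $\mathrm E\,S=0$ and $\mathrm E\,S^2\le4\lambda n$. Conditioning on the numbers of jumps gives
$$\mathrm E\big[Se^{i\sum_sb_sD_s}\big]=\lambda\sum_s\phi_g(b_s)\;\mathrm E\,e^{i\sum_sb_sD_s}.$$

Both $U_j(t)$ and $U_j'(t)$ have this exponential form, and their lists of nonzero coefficients differ by one extra entry $t$. As $\phi_g(0)=0$ and $\phi_g$ is integrable,
$$\mathrm E[S\bar L_n]=\frac1{2\pi}\int_{-T}^Te^{-itx}\phi_g(t)\,dt\to g(x)>0.$$
By the Cauchy–Schwarz inequality, $s_n^2\ge c/n$.

We now use Theorem 2.6 of Chen and Shao (2004). If centred $m$-dependent variables have a sum of variance one, then the Kolmogorov distance of the sum from $\mathcal N(0,1)$ is at most $C(m+1)^2$ times the sum of their third absolute moments. For $\bar L_n/s_n$ this bound is $n^{-1/2+o(1)}$, which proves the theorem. ∎

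*Proof of Theorem 3.1.* The mean $\bar Z$ of $Z_0,\dots,Z_{\ell-1}$ is independent of $Y$ and of the differences of these errors. On $F_\ell$, the variable $Z_0-\bar Z$ is a fixed linear function of $D_1,\dots,D_{\ell-1}$. Also $\mathrm P(F_\ell\mid D_1,\dots,D_{\ell-1})=e^{-\lambda\ell}p_\ell^0/p_\ell$. Hence
$$h_\ell(u)=\exp\{-\sigma^2u^2/\ell-2\lambda\ell+R_\ell\}.$$
By (1.3), $R_\ell\le\lambda\ell$. The infimum of $-\log h_\ell(u)/u$ over $u>0$ equals $2\sigma\sqrt{2\lambda-R_\ell/\ell}$.

Deleting $D_\ell$ from $(D_1,\dots,D_{\ell+\ell'-1})$ leaves two vectors that are independent under both laws. By Jensen's inequality, deleting a coordinate cannot increase the divergence, so $R_{\ell+\ell'}\ge R_\ell+R_{\ell'}$. Fekete's lemma now gives the existence of $R$ and the formula for $\Gamma$. The densities $p_2$ and $p_2^0$ have different Fourier transforms, so $R\ge R_2/2>0$.

To prove $R<\lambda$, rescale so that $\sigma=1$, and let $\varphi$ be the standard normal density. Write the law of $\xi_1$ as $e^{-\lambda}(\delta_0+\tilde q(y)\,dy)$. Under Condition 1.2 the density $f_0$ is bounded and analytic, so $f_0*f_0$ is continuous and positive. Therefore $\tilde q\ge\frac12\lambda^2f_0*f_0\ge c_1>0$ on $[-2,2]$.

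Given a vector $d$ of differences, let $x_0,\dots,x_{\ell-1}$ have these differences and sum zero. Then
$$p^0_\ell(d)=\sqrt{2\pi/\ell}\,\prod_j\varphi(x_j).$$
A set $J\subset\{1,\dots,\ell-1\}$ of nonzero increments cuts the indices into runs $I_0,\dots,I_{|J|}$, and
$$p_\ell(d)=e^{-\lambda(\ell-1)}\sum_J\int\prod_{s=1}^{|J|}\tilde q(y_s-y_{s-1})\prod_{s=0}^{|J|}\prod_{j\in I_s}\varphi(x_j-y_s)\,dy_0\cdots dy_{|J|}.$$

Fix an integer $m\ge1$ and put $r=\lfloor(\ell-1)/m\rfloor$. Keep only the $m^r$ sets $J$ that consist of one point from each of $\{(s-1)m+1,\dots,sm\}$, $s=1,\dots,r$. Their runs have length at most $2m$. Restrict each integral to $|y_s|\le m^{-1/2}$. By symmetry of this interval, each run $I$ satisfies
$$\int_{|y|\le m^{-1/2}}\exp\Big\{y\sum_{j\in I}x_j-\frac{|I|y^2}2\Big\}dy\ge\frac2{e\sqrt m}.$$
Consequently, with a constant $c$ that does not depend on $d$ or $\ell$,
$$\frac{p_\ell(d)}{p_\ell^0(d)}\ge c\,e^{-\lambda\ell}\Big(\frac{2c_1\sqrt m}{e}\Big)^r.$$
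Choose $m$ with $2c_1\sqrt m\ge e^2$. Then $R_\ell\le\log\sup(p_\ell^0/p_\ell)\le\lambda\ell-r+C$, and so $R\le\lambda-1/m$. ∎
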